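# IDENTIFICATION AND ROOT-$T$ ESTIMATION OF BIVARIATE MIXTURE COPULAS WITH UNKNOWN BRANCHED GENERATORS

Claude

*Autonomous unpublished manuscript*

The weights of a fitted mixture copula lose their interpretation when the component families are chosen wrongly. This article studies finite bivariate mixtures of Gaussian copulas and possibly rotated Archimedean copulas whose generators are unspecified Laplace transforms. We call a generator *branched* if it has a singularity at its abscissa of convergence that is not made of poles and logarithms. Every generator with upper tail dependence is branched, and so is the Clayton generator unless $1/\theta$ is an integer. The Frank generator is not. We prove that the weight, orientation and generator of every branched component are identified. Suppose further that each true component is branched or is Gaussian with nonzero correlation, that oppositely oriented components satisfy a nonresonance condition, and that the empirical copula process has a Gaussian limit. Then a least squares fit selects the number of components consistently and estimates the weights at the rate $T^{-1/2}$. It estimates the inverse generators, up to scale, at the same rate in $L^2$ away from the endpoints and a discrete set. A one-step correction makes the weights asymptotically normal.

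## 1. INTRODUCTION

By the theorem of Sklar (1959), the dependence between two continuous random variables is described by a unique copula. A single parametric family is often too rigid for asset returns, so Hu (2006) and Cai and Wang (2014) used weighted averages of Gaussian, Clayton, Gumbel and rotated copulas. The weights are read as the probabilities of different regimes, such as joint declines and joint rallies.

This reading depends on the list of candidate families. Liu, Long, Zhang, and Li (2019) stressed that the list is probably wrong in practice. They chose weights by cross-validation and showed that the resulting average asymptotically minimizes a squared loss. Their theorem concerns the best approximation that misspecified candidates can give. It leaves open whether the regimes that generated the data can be recovered when their families are unknown.

Earlier work treats either one unknown generator or several parametric ones. Genest and Rivest (1993) and Genest, Nešlehová, and Ziegel (2011) estimated a single Archimedean generator nonparametrically. Pan, Nieto-Barajas, and Craiu (2024) mixed over the parameter of a given family. Liu (2026) proved that the parametric Clayton, Gumbel, Frank and Gaussian copulas are jointly linearly independent, deduced consistency of the weights, and left rates open. In the nonparametric mixture literature, identification usually rests on conditional independence and at least three measurements (Hall and Zhou, 2003; Allman, Matias, and Rhodes, 2009). A related question, whether an average of associative functions can be associative, was posed by Alsina, Frank, and Schweizer (2003); see also Petrík (2010).

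This article shows that a pair of variables is enough when the generators are branched. A branched Archimedean copula is not a linear combination of any other Archimedean copulas with Laplace transform generators, their rotations, and Gaussian copulas. Under the further conditions listed in the abstract, recovering the weights is also a well-posed problem. They converge at the parametric rate although each Archimedean component contains an unknown function.

The proofs use several classical tools:

- Abel's elimination method from web geometry (Pereira and Pirio, 2015);
- differential modules (van der Put and Singer, 2003) and embeddings of differential fields into power series, in the spirit of Seidenberg (1958);
- regularization of functional equations by integration (Járai, 2005);
- the passage from strong identifiability to rates, as in Chen (1995).

The main new step is Lemma 4, which shows that one generator cannot imitate the singularities of another with the same orientation.

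Section 2 defines the model. Section 3 gives the estimators and the theorems. Section 4 checks the conditions for the designs of Liu et al. (2019), and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. MIXTURE COPULA MODELS WITH UNKNOWN GENERATORS

A *generator* is a function $\psi(t)=E(e^{-tW})$, where the frailty $W$ takes values in $(0,\infty)$ (Marshall and Olkin, 1988). Write $\varphi=\psi^{-1}$. The upright and rotated frailty copulas are

$$C_{\psi,0}(u,v)=\psi\{\varphi(u)+\varphi(v)\},\qquad C_{\psi,1}(u,v)=u+v-1+C_{\psi,0}(1-u,1-v).\tag{1}$$

Rescaling $W$ does not change these copulas, so we normalize $\psi(1)=1/2$ except when displaying examples. Let $G_\rho$ be the Gaussian copula with correlation $\rho\in(-1,1)$. The *label* of a component is its pair $(\psi,s)$ or its correlation $\rho$, and $s\in\{0,1\}$ is its *orientation*. We denote by $\mathcal M_K$ the set of all mixtures

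$$C=\sum_{k=1}^K w_kC_k,\qquad w_k\ge0,\quad \sum_{k=1}^K w_k=1,\tag{2}$$

of such components. The frailty distributions are unrestricted.

A function is *logarithmic at* $c$ if near $c$ it is a polynomial in $\log(t-c)$ whose coefficients are meromorphic at $c$. These functions form a ring that is closed under differentiation and integration.

**DEFINITION.** Let $\sigma=\sup\{s\ge0:E(e^{sW})<\infty\}$. The generator $\psi$ is *branched* if $\sigma<\infty$ and $\psi$, as a function on $(-\sigma,\infty)$, is not logarithmic at $-\sigma$.

An unbranched generator satisfies

$$-\psi'(t)\sim c\,\log^j(1/t)\quad\text{as }t\downarrow0,\qquad\text{for some }c>0\text{ and some integer } j\ge0.\tag{3}$$

This is clear if $\sigma>0$. If $\sigma=0$, then $-\psi'(t)\sim ct^n\log^j(1/t)$ for an integer $n$. Here $n=0$, because near the origin $-\psi'$ is integrable and bounded away from zero.

By (3), $\{1-\psi(2t)\}/\{1-\psi(t)\}\to2$, so $C_{\psi,0}$ has no upper tail dependence. Hence every generator with upper tail dependence is branched, including the Gumbel and Joe generators with $\theta>1$. The Clayton generator $(1+t)^{-1/\theta}$ is branched unless $1/\theta$ is an integer, and the inverse Gaussian generator is branched. The Frank, Ali–Mikhail–Haq and independence generators are not.

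## 3. THEORETICAL RESULTS

Let $C_0$ be the true copula. Three conditions are stated in Appendix A.1.

- Condition C.1 says that $C_0$ has $K_0$ components, each of which is branched or is Gaussian with $\rho\neq0$.
- Condition C.2 excludes a resonance between an upright and a rotated component. It is void when all true Archimedean components have the same orientation.
- Condition C.3 says that the empirical copula process has a Gaussian limit.

**THEOREM 1.**

*(i) In any finite linear relation among components with distinct labels, every branched component has coefficient zero.*

*(ii) Under Condition C.1, every representation of $C_0$ in the form (2), with any number of distinct labels and positive weights, has the true labels and the true weights.*

The competing components in Theorem 1 need not be branched. The restriction to Laplace transforms, however, cannot be weakened to smoothness.

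**PROPOSITION 1.** *There are sixteen distinct Archimedean copulas such that the average of eight of them equals the average of the other eight. Their functions $\psi$ are convex, are infinitely differentiable on $(0,\infty)$, and agree with one Gumbel generator near $0$ and near $\infty$.*

Let $\widetilde C_T$ be the empirical copula of $T$ observations or residuals, and let $\|\cdot\|$ be the norm of $L^2([0,1]^2)$. For each $K$, choose $\widehat C_{(K)}\in\mathcal M_K$ with

$$\|\widehat C_{(K)}-\widetilde C_T\|\le\inf_{C\in\mathcal M_K}\|C-\widetilde C_T\|+T^{-1/2}.\tag{4}$$

Let $\widehat K$ be the smallest $K$ for which the left side is at most $T^{-1/2}\log T$, with $\widehat K=1$ if there is none. Put $\widehat C=\widehat C_{(\widehat K)}$. We write $\vartheta$ for the vector of Gaussian correlations and all weights but the last, and $\vartheta_0$ for its true value.

**THEOREM 2.** *Under Conditions C.1–C.3, the following statements hold after the components of $\widehat C$ are reordered.*

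*(i) With probability tending to one, $\widehat K=K_0$ and each component has the correct type: Gaussian, upright or rotated. Moreover, $\widehat\vartheta-\vartheta_0=O_p(T^{-1/2})$.*

*(ii) There is a set $E$ with no accumulation point in $(0,1)$ such that, for every compact $J\subset(0,1)\setminus E$,*

$$\inf_{\lambda>0}\|\lambda\widehat\varphi_k-\varphi_k\|_{L^2(J)}=O_p(T^{-1/2}).$$

*(iii) For every compact $J\subset(0,1)$ and every $\gamma<1/2$,*

$$\sup_J\left(|\widehat\varphi_k-\varphi_k|+|\widehat\varphi_k'-\varphi_k'|\right)=O_p(T^{-\gamma}).$$

When $K_0\ge2$, the rate for the weights cannot be improved even if the components and margins are known, because the scores for the weights are bounded.

For inference we add one linear step. Let $B=[1/5,4/5]^2$ and $J_0=[1/30,9/10]$. Let $\mathcal H$ be the Hilbert space of pairs $(d,h)$, where $d$ has the dimension of $\vartheta$ and $h$ contains one function $h_k$ in the Sobolev space $H^1(J_0)$ for each frailty component. Put $(u_k,v_k)=(u,v)$ for an upright component and $(u_k,v_k)=(1-u,1-v)$ for a rotated one, and let $t_k=\varphi_k(u_k)+\varphi_k(v_k)$. Define $D:\mathcal H\to L^2(B)$ by

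$$D(d,h)=d^\top\partial_\vartheta C_0+\sum_k w_k\psi_k'(t_k)\big[h_k(u_k)+h_k(v_k)-h_k\{\psi_k(t_k)\}\big].\tag{5}$$

This is the derivative of (2) when $\vartheta$ and $\varphi_k$ move in the directions $d$ and $h_k$. It is well defined because $C_{\psi,0}(u,v)\ge uv$.

Let $\widehat D$ be (5) evaluated at the estimates, and let $\tau=T^{-1/4}$. Let $(\widehat d,\widehat h)$ minimize the ridge criterion

$$\|\widetilde C_T-\widehat C-\widehat D(d,h)\|_{L^2(B)}^2+\tau\|(d,h)\|_{\mathcal H}^2,$$

and put $\widetilde\vartheta=\widehat\vartheta+\widehat d$. Then $\widehat d=\int_B\widehat\kappa\,(\widetilde C_T-\widehat C)$, where $\widehat\kappa_j=\widehat D(\widehat D^*\widehat D+\tau)^{-1}e_j$ and $e_j\in\mathcal H$ is the unit vector of the coordinate $d_j$.

**THEOREM 3.** *Under Conditions C.1–C.3, $\widehat\kappa$ converges in probability in $L^2(B)$ to a nonrandom $\kappa$, and*

$$\sqrt T(\widetilde\vartheta-\vartheta_0)=\int_B\kappa\,\sqrt T(\widetilde C_T-C_0)+o_p(1).$$

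*In particular, $\sqrt T(\widetilde\vartheta-\vartheta_0)$ is asymptotically normal with mean zero.*

The fit (4) also keeps a guarantee under misspecification. For any $C_0$ and any $K$, the triangle inequality gives

$$\|\widehat C_{(K)}-C_0\|\le\inf_{C\in\mathcal M_K}\|C-C_0\|+2\|\widetilde C_T-C_0\|+T^{-1/2}.$$

The infimum need not vanish as $K$ grows, since such mixtures are exchangeable (Khaled and Kohn, 2017).

## 4. EXAMPLES

### 4.1. Type I Designs

The Type I designs of Liu et al. (2019) mix Gaussian copulas with $\rho\in\{0.5,0.7\}$, Clayton copulas with $\theta\in\{5.8,7.8\}$ and Gumbel copulas with $\theta\in\{5.1,7.1\}$. Condition C.1 holds and Condition C.2 is void. Under Condition C.3, the estimator therefore recovers the weights at the parametric rate without being told that the Archimedean components are Clayton and Gumbel.

### 4.2. Type II Designs

Their Type II designs mix Frank, Joe and rotated Joe copulas, none of which is among their candidates. By Theorem 1(i), the two Joe components and their weights are identified, and the Frank component is determined as the remainder. Theorems 2 and 3 do not cover the designs that contain a Frank component.

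They do cover the mixture of a Joe copula with parameter $\theta>1$ and a rotated Joe copula with parameter $\theta'>1$. As $x\downarrow0$, the function in Condition C.2 equals

$$\text{const}-\theta^{-1}\log x+\tfrac12(\theta'-1)x^{1/\theta}+o(x^{1/\theta}),$$

so its derivative is not meromorphic at zero. The same holds for the Gumbel and rotated Gumbel pair of Hu (2006), where the function is equivalent to $\{\theta^{-1}\log(1/x)\}^{\theta'}$. Condition C.2 fails for a Clayton copula and a rotated Joe copula with exactly the same parameter.

## 5. CONCLUSION

Branched Archimedean regimes are identified from two variables without a list of candidate families. Under Conditions C.1–C.3, their weights can be estimated at the parametric rate with a normal limit.

The rates hold for each fixed $C_0$ and are not uniform as components merge. We give no rate for tail dependence coefficients, and the minimization in (4) is nonconvex. Student components, and rates for unbranched generators, are not treated.

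## APPENDIX

### A.1. Notations and Conditions

**Condition C.1.** $C_0=\sum_{k=1}^{K_0}w_kC_k$ with positive weights and distinct labels. For $k\le m$, the label is $(\psi_k,s_k)$ with $\psi_k$ branched. For $k>m$, $C_k=G_{\rho_k}$ with $\rho_k\ne0$.

**Condition C.2.** If $k,l\le m$, $s_k=0$ and $s_l=1$, then the derivative of $x\mapsto\varphi_l\{1-\psi_k(x)\}$ does not extend to a meromorphic function on $\mathbb C$.

**Condition C.3.** $\sqrt T(\widetilde C_T-C_0)$ converges weakly in $L^2([0,1]^2)$ to a centered Gaussian element.

**Remark.** For i.i.d. data with continuous margins, Segers (2012, Proposition 3.1) proved such convergence in the supremum norm whenever $\partial_uC_0$ is continuous on $(0,1)\times[0,1]$ and $\partial_vC_0$ is continuous on $[0,1]\times(0,1)$. All mixtures (2) have this property. For residuals from dynamic models, Condition C.3 is an assumption on the filter; see Neumeyer, Omelka, and Hudecová (2019). Theorem 2 uses only $\|\widetilde C_T-C_0\|=O_p(T^{-1/2})$. Probabilities are outer probabilities where necessary.

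Consider finitely many distinct frailty labels, indexed by $k\ge1$ and not necessarily branched. Let $\alpha_k(u)=\varphi_k(u)$ if $s_k=0$ and $\alpha_k(u)=\varphi_k(1-u)$ if $s_k=1$. Let $\alpha_0(u)=\log|\Phi^{-1}(u)|$, where $\Phi$ is the standard normal distribution function. For $k\ge0$, put

$$t_k=\alpha_k(u)+\alpha_k(v),\qquad X_k=\alpha_k'(u)^{-1}\partial_u-\alpha_k'(v)^{-1}\partial_v.$$

Then $X_kt_k=0$. For $k\ge1$, the function $\alpha_k$ is analytic on $(0,1)$, infinite at one endpoint, zero at the other, and equal to one at $1/2$. The function $\alpha_0$ is singular at $1/2$. Thus no $\alpha_k$ is an affine function of another, and $X_kt_l\not\equiv0$ for $k\ne l$.

Fix a base point in $(0,1)^2$ with neither coordinate equal to $1/2$. Let $\mathcal K$ be the field of meromorphic germs at this point. Let $\mathcal F$ be the subfield generated by the germs that depend on one variable only, and let $\mathcal D=\mathcal F[\partial_u,\partial_v]$. *Module* means $\mathcal D$-module, and dimensions are taken over $\mathcal F$.

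A module is *$k$-flat* if it is spanned by elements killed by $X_k$. Quotients of a $k$-flat module are $k$-flat. So are its finite-dimensional submodules. To see this, write a basis of the submodule in reduced echelon form relative to a basis killed by $X_k$. Applying $X_k$ gives elements of the submodule whose pivot coordinates vanish, and such elements are zero.

For $k\ge1$, let $\mathcal W_k$ be the $\mathcal F$-span of all germs $f(t_k)$ with $f$ holomorphic. It is a $k$-flat module.

Let $g_\rho=\partial_\rho G_\rho$, which is the bivariate normal density at $(\Phi^{-1}(u),\Phi^{-1}(v))$. Let $\mathcal W_0$ be the $\mathcal F$-span of

$$1,\quad g_\rho,\quad \partial_uG_\rho,\quad \partial_vG_\rho,\quad G_\rho$$

over the finitely many correlations under consideration. The function $g_\rho$ is an element of $\mathcal F$ times $\exp\{\rho\Phi^{-1}(u)\Phi^{-1}(v)/(1-\rho^2)\}$. This exponential is killed by $X_0$ and spans a one-dimensional module. The derivatives of each later function in the list lie in the span of the earlier ones. Hence $\mathcal W_0$ is a finite-dimensional module whose composition factors are $0$-flat.

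For distinct $\rho$, the functions $G_\rho$ and $g_\rho$ are linearly independent over $\mathbb R$ on every open set. Indeed, a relation extends to $(0,1)^2$ by analyticity. Taking densities in normal scores and then Fourier transforms turns it into $\sum_\rho(a_\rho-b_\rho z)e^{-\rho z}=0$ for all real $z$, so all coefficients vanish.

### A.2. Proof of Theorem 1

**LEMMA 1.**

*(a) Let $R(x,y)\in\mathcal F$ be holomorphic at $(x_0,y_0)$. Then $R=\sum_jc_j(x)d_j(y)/\sum_ia_i(x)b_i(y)$, where the $a_i,c_j$ lie in the field generated over $\mathbb C$ by the functions $\partial_y^nR(x,y_0)$, $n\geq0$, and the $b_i,d_j$ lie in the field generated by the functions $\partial_x^nR(x_0,y)$.*

*(b) If $f(x+y)\in\mathcal F$, then $f$ extends meromorphically to $\mathbb C$.*

**Proof.** Start from any representation with linearly independent $b_i$. Compare Laurent coefficients at $y_0$ in $R\sum a_ib_i=\sum c_jd_j$. This gives a homogeneous linear system for $(a,c)$ over the first field. The system has a solution with $a\ne0$ in an extension, so it has one in the field itself. The new denominator is nonzero because the $b_i$ are independent. Rewrite it with independent $a_i$ and repeat the argument in the other variable. This proves (a).

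For (b), move the base point so that $f$ is holomorphic at $x_0+y_0$. Suppose $f$ is meromorphic on the disc of radius $r$ about that point. By (a), $f(x+y)$ extends meromorphically to the bidisc of radius $r$ and is still killed by $\partial_x-\partial_y$. Hence $f$ extends to the disc of radius $2r$. Now iterate. ∎

**LEMMA 2.** *If $\sum_kF_k=0$ with $F_k\in\mathcal W_k$, then every $\mathcal DF_k$ is finite-dimensional.*

**Proof.** For $F\in\mathcal W_l$, the functions $X_l^jF$ span a finite-dimensional space. Thus $F$ is killed by a monic polynomial in $X_l$ with coefficients in $\mathcal F$.

Fix $k$. Apply such operators to the relation one after another to remove the terms with $l\ne k$. This is possible because each $\mathcal W_l$ is a module. We obtain an operator that kills $F_k$ and whose principal symbol is a product of powers of the symbols of the $X_l$, $l\ne k$.

A second operator that kills $F_k$ has a power of the symbol of $X_k$ as its principal symbol. These two binary forms are coprime, so they generate all forms of large degree. Every derivative of $F_k$ of high order is therefore a combination of derivatives of lower order. ∎

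Let $M$ be a finite-dimensional $k$-flat module, and let $e$ be a column of basis elements killed by $X_k$. In the coordinates $x=\alpha_k(u)$ and $y=\alpha_k(v)$, we have $X_k=\partial_x-\partial_y$ and $\partial_xe=\partial_ye=Ae$ with $X_kA=0$. By Lemma 1, $A=A(x+y)$ with $A$ meromorphic on $\mathbb C$.

We call $Y'=AY$ the *$k$-system* of $M$. A point $c\in\mathbb C$ is a *genuine singularity* if the system has no fundamental matrix that is meromorphic at $c$. By Lemma 1(b), this notion does not depend on $e$.

**LEMMA 3.** *Suppose that $\mathcal Df(t_k)$ is finite-dimensional and that the $k$-systems of its composition factors have no genuine singularity. Then every continuation of $f$ is logarithmic at every point of $\mathbb C$.*

**Proof.** Choose a basis killed by $X_k$ and adapted to a composition series. Its elements are functions of $t_k$. They solve a block triangular system whose diagonal blocks have meromorphic fundamental matrices at every point. By variation of constants they are logarithmic everywhere. Finally, $f(t_k)$ is a combination of them with coefficients in $\mathcal F$ that are killed by $X_k$, and these coefficients are meromorphic by Lemma 1(b). ∎

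**LEMMA 4.** *Let a finite-dimensional module be both $k$-flat and $l$-flat, where $k\ge1$ and $l\ne k$. Suppose its $k$-system has a genuine singularity. Then:*

- *its $l$-system has a genuine singularity;*
- *$l\ge1$ and $s_l\ne s_k$;*
- *the derivatives of $\alpha_l\circ\alpha_k^{-1}$ and of its inverse extend meromorphically to $\mathbb C$.*

**Proof.** Put $\omega=\alpha_l\circ\alpha_k^{-1}$, so that $t_k=x+y$ and $t_l=\omega(x)+\omega(y)$. Let $e$ and $\bar e$ be bases killed by $X_k$ and $X_l$, with system matrices $A$ and $\bar A$. Write $e=R\bar e$, where $R$ is invertible over $\mathcal F$. Then

$$\partial_xR=A(x+y)R-\omega'(x)R\bar A(t_l),\qquad \partial_yR=A(x+y)R-\omega'(y)R\bar A(t_l).\tag{A.1}$$

Eliminating $\bar A$ gives

$$\{\omega'(y)\partial_x-\omega'(x)\partial_y\}R=\{\omega'(y)-\omega'(x)\}A(x+y)R.\tag{A.2}$$

Let $c$ be a genuine singularity of the $k$-system.

*Step 1. The germs $\omega'(x)$ and $\omega'(y)$ extend to meromorphic functions $a$ and $\tilde a$ on $\mathbb C$, and $a(x)=\tilde a(c-x)$.*

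We do not know that $R$ can be continued to the line $x+y=c$, so we transport (A.2) there algebraically.

By Lemma 1, $A(x+y)$ is a rational expression in functions of $x$ and of $y$ that are meromorphic on $\mathbb C$. Choose countable differential fields $P_1$ and $P_2$, consisting of germs in $x$ and in $y$ respectively, that contain these functions, the germs of $\omega'$, and the one-variable functions in a representation of $R$. By adjoining to each field the constants of the other, countably many times, we may assume that both have the same field of constants $\Bbbk$. Let $Q_i\subset P_i$ be the subfield of germs that extend meromorphically to $\mathbb C$.

For all but countably many $x_1\in\mathbb C$, evaluation at $x_1$ is a field embedding $\chi_1:Q_1\to\mathbb C$, and evaluation at $c-x_1$ is a field embedding $\chi_2:Q_2\to\mathbb C$. Each $\chi_i$ extends to $P_i$, because $\mathbb C$ is algebraically closed and has uncountable transcendence degree. On any given element of $P_i\setminus Q_i$, the extensions take at least two values. If the claim of Step 1 is false, we can therefore arrange that

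$$\chi_1\{\omega'(x)\}\ne\chi_2\{\omega'(y)\}.\tag{A.3}$$

Define $\mathcal T_i(p)=\sum_{n\geq0}\chi_i(p^{(n)})\zeta_i^n/n!$. This is an injective homomorphism of differential rings from $P_i$ into $\mathbb C[[\zeta_i]]$. On $Q_i$ it is the ordinary Taylor expansion.

Elements of $P_i$ that are linearly independent over $\Bbbk$ have a nonzero Wronskian. Hence both they and their images are linearly independent over $\mathbb C$. It follows that $P_1\otimes_\Bbbk P_2$ injects both into $\mathcal K$ and into $\mathbb C[[\zeta_1,\zeta_2]]$. We obtain a differential embedding of the compositum $P_1P_2$ into the fraction field of $\mathbb C[[\zeta_1,\zeta_2]]$. It sends $A(x+y)$ to $A(c+s)$, where $s=\zeta_1+\zeta_2$.

By (A.3), the image of $\omega'(y)-\omega'(x)$ is a unit. Dividing the image of (A.2) by it gives $V\widetilde R=A(c+s)\widetilde R$. Here $\widetilde R$ is invertible, and $V$ is a vector field with power series coefficients such that $Vs=1$.

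Choose formal coordinates $(s,z)$ with $V=\partial_s$, and expand $\widetilde R$ in $\mathbb C((s))((z))$. The coefficient of each power of $z$ solves $Y'=A(c+s)Y$. Since $\widetilde R$ is invertible, the columns of these coefficients have full rank over $\mathbb C((s))$. So the system has a formal Laurent fundamental matrix $Y$.

Truncate $Y$ to a Laurent polynomial matrix $N$ with $N^{-1}Y=I+O(s)$. The system solved by $N^{-1}Y$ has a meromorphic coefficient matrix, which equals the power series $(N^{-1}Y)'(N^{-1}Y)^{-1}$. That matrix is therefore holomorphic at $s=0$. Hence $c$ is not a genuine singularity, a contradiction.

This proves Step 1. Since $\omega'$ is meromorphic along $(0,\infty)$, we also have $a=\tilde a$. Since $l\ne k$, the function $a$ is not constant.

*Step 2. The $l$-system has a genuine singularity.*

Otherwise it has a fundamental matrix $Z$ that is meromorphic on $\mathbb C$. By (A.1),

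$$R(x,y)Z\{\omega(x)+\omega(y)\}=Y(x+y)\tag{A.4}$$

for a fundamental matrix $Y$ of the $k$-system. Move the base point $(x_0,y_0)$ so that all matrices are holomorphic there. Let $S$ be the discrete set of poles of $a(x)$ and of $A(x+y_0)$.

By (A.4), the functions $\partial_y^nR(x,y_0)$ continue meromorphically along every path that avoids $S$. By Lemma 1(a), so does $R(\cdot,y)$, for all but countably many $y$ near $y_0$. By (A.4) again, so does $Y(\cdot+y)$. Choose such a $y$ with $c-y\notin S$. Then $Y$ continues meromorphically to $c$, a contradiction.

Step 1 now applies with $k$ and $l$ exchanged. It gives a nonconstant meromorphic function $b$ on $\mathbb C$, extending the derivative of $\omega^{-1}$, such that

$$b\{\omega(x)\}\,a(x)=1.\tag{A.5}$$

*Step 3. The form of $a$.*

As a primitive of $a$, the function $\omega$ continues along all paths that avoid the poles of $a$, and every branch satisfies (A.5). A pole of the form $b(z)\,dz$ would pull back to a pole of $dx$. So $b$ is finite at every value of $\omega$, and by (A.5) it is nonzero there.

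Let $\Lambda_a$ and $\Lambda_b$ be the discrete period groups of $a$ and $b$. Take branches $\omega_1$ and $\omega_2$ at points $x_1$ and $x_2$.

- If $x_1-x_2\in\Lambda_a$, then $\omega_1(x_1+s)-\omega_2(x_2+s)$ is constant in $s$. By (A.5), this constant lies in $\Lambda_b$.
- If $\omega_1(x_1)-\omega_2(x_2)\in\Lambda_b$, then uniqueness for the equation $\omega'=1/b(\omega)$ shows that the same difference is constant. Hence $x_1-x_2\in\Lambda_a$.

Thus $\omega$ induces an injective holomorphic map from $\mathbb C/\Lambda_a$, minus a discrete set, into $\mathbb C/\Lambda_b$. Each quotient is a plane, a cylinder or a torus, so its compactification is a sphere or a torus. An injective holomorphic map into a compact Riemann surface extends injectively across isolated punctures. Filling in first the discrete set and then the ends gives an isomorphism of the compactifications.

The translation vector field of $\mathbb C/\Lambda_b$ is holomorphic on its compactification, and it pulls back to $a(x)^{-1}\partial_x$. Hence $1/a$ is a polynomial of degree at most two, or a combination of $1$, $e^{\lambda x}$ and $e^{-\lambda x}$. Since $1/a$ is nonconstant and symmetric about $c/2$,

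$$1/a(x)=q_0+q_1(x-c/2)^2\quad\text{or}\quad 1/a(x)=q_0+q_1\cosh\{\lambda(x-c/2)\},\qquad q_1\ne0,\ \lambda\ne0.$$

Consequently, either $a$ is integrable at $+\infty$ or $a$ has a real period $p>0$.

*Step 4. Orientation.*

Suppose that $l=0$ or $s_l=s_k$. Then $\omega(x)\to\infty$ as $x\to\infty$, so $a$ has a real period $p$. If $l=0$, then $a$ has exactly one pole in $(0,\infty)$, which is impossible.

If $s_l=s_k$, then $\psi_k=\psi_l\circ\omega$ and $\omega(x+p)=\omega(x)+p'$ with $p'>0$. The functions $s\mapsto\psi_k(1+sp)$ and $s\mapsto\psi_l(1+sp')$ are Laplace transforms of finite measures, and they agree at all nonnegative integers. By uniqueness in the Hausdorff moment problem, they agree for all $s\ge0$. So $\omega$ is affine, a contradiction. ∎

**Proof of Theorem 1(i).** A linear relation gives $\sum_{k\ge1}a_k\psi_k(t_k)\in\mathcal W_0$, where we keep only the nonzero $a_k$. Suppose that $\psi_1$ is branched. By Lemma 2, all the modules $\mathcal D\psi_k(t_k)$ are finite-dimensional. By Lemma 3, $\mathcal D\psi_1(t_1)$ has a composition factor $M$ whose $1$-system has a genuine singularity. By Lemma 4, $M$ is not $0$-flat.

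By the Jordan–Hölder theorem, $M$ is a composition factor of $\mathcal D\psi_l(t_l)$ for some $l\ge2$. By Lemma 4, $s_l\ne s_1$ and the $l$-system of $M$ has a genuine singularity. The quotient $\mathcal D\psi_l(t_l)/\mathcal D\psi_l'(t_l)$ is spanned by an element killed by both derivatives, so it is $0$-flat. Hence $M$ is a factor of $\mathcal D\psi_l'(t_l)$.

Applying $X_1$ to the relation shows that

$$\psi_l'(t_l)\in\mathcal W_0+\sum_{j\ne1,l}\mathcal D\psi_j(t_j).$$

So $M$ is $j$-flat for a third index $j\geq2$. By Lemma 4, $s_j$ differs from both $s_1$ and $s_l$. This is impossible, because there are only two orientations. ∎

**Proof of Theorem 1(ii).** By (i), the branched labels have the same weights in any two representations. After they are canceled, a positive combination of Gaussian copulas with nonzero correlations equals a positive combination of Gaussian and unbranched frailty copulas.

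Suppose an unbranched frailty copula occurs. By reflection we may take it to be upright. As $u\uparrow1$, its density at $(u,1/2)$ is equivalent to a positive multiple of $1/|\psi'\{\varphi(u)\}|$. The density of the first combination is $O\{(1-u)^\delta\}$ for some $\delta>0$. Thus $1/|\psi'(t)|=O[\{1-\psi(t)\}^\delta]$ as $t\downarrow0$, which contradicts (3). Only Gaussian copulas remain, and they are linearly independent. ∎

### A.3. Proof of Theorem 2

From now on, Conditions C.1 and C.2 hold, and $\mathcal W_0,\ldots,\mathcal W_m$ are built from the true components.

**LEMMA 5.** *If $1\le k\le m$ and $(a,b)\ne(0,0)$, then $(a\psi_k+b\psi_k')(t_k)\notin\sum_{l\ne k}\mathcal W_l$.*

**Proof.** Suppose otherwise, and put $f=a\psi_k+b\psi_k'$. By Lemma 2 and the Jordan–Hölder theorem, $\mathcal Df(t_k)$ is finite-dimensional and each of its composition factors is $l$-flat for some $l\ne k$. By Lemma 4 and Condition C.2, none of them has a genuine singularity. By Lemma 3, $f$ is logarithmic at the abscissa of convergence of $\psi_k$. Solving $a\psi_k+b\psi_k'=f$ shows that $\psi_k$ is logarithmic there too, contrary to Condition C.1. ∎

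Lemma 5 has two consequences. First, together with the independence of the Gaussian terms, it shows that the functions

$$C_k\ (k\le K_0),\qquad \psi_k'(t_k)\ (k\le m),\qquad g_{\rho_k}\ (k>m)\tag{A.6}$$

are linearly independent on every open set.

Second, let $E_0$ be the set of $u$ for which the $m$ functions $v\mapsto\psi_k'\{t_k(u,v)\}$ are linearly dependent. If $E_0$ had an accumulation point in $(0,1)$, their Wronskian in $v$ would vanish identically. The $\psi_k'(t_k)$ would then be linearly dependent over the meromorphic functions of $u$, contrary to Lemma 5. So $E_0$ is discrete, and we take $E=E_0\cup(1-E_0)$.

**LEMMA 6.** *Let $r_1,\ldots,r_N$, with $N\ge2$, be smooth near $z\in\mathbb R^2$ and have pairwise linearly independent gradients at $z$. Let $m_i$ be a smooth real row vector whose entries are linearly independent on every arc of every level curve of $r_i$ near $z$. For small $\delta$, put*

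$$I_i=\{s:|s-r_i(z)|\le\delta|\nabla r_i(z)|\},\qquad \Omega=\{y:|y-z|\le2\delta,\ r_i(y)\in I_i\text{ for all }i\}.$$

*Then the operator $Lf=\sum_im_if_i(r_i)$, from vectors $f_i$ with entries in $L^2(I_i)$ to $L^2(\Omega)$, has closed range. If $Lf$ is smooth, then $f$ is smooth.*

**Proof.** Fix $i$ and $s_0\in I_i$. On the line through $z$ in the direction $\nabla r_i(z)$, there is a point $y$ with $r_i(y)=s_0$ and $|y-z|\le\delta\{1+o(1)\}$. The gradients are pairwise independent. So for small $\delta$, all the other constraints defining $\Omega$ are strict at $y$.

Near $y$, use coordinates $(s,q)$ with $s=r_i$. Let $\chi(q)$ be $m_i(s_0,q)^\top$ times a nonnegative bump function with small support. The matrix $N_i(s)=\int\chi\,m_i\,dq$ is invertible near $s_0$. For almost every $s\in I_i$ near $s_0$,

$$N_i(s)f_i(s)=\int\chi\,Lf\,dq-\sum_{l\ne i}\int\chi\,m_l\,f_l\{r_l(s,q)\}\,dq.$$

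Since $\partial_qr_l\ne0$, we can take $r_l$ as the variable of integration in the $l$th term. That term is then an integral operator with a smooth kernel, applied to $f_l$.

A partition of unity gives $f=L_1Lf+L_2f$. Here $L_1$ is bounded and preserves smoothness, while $L_2$ has a smooth kernel and is therefore compact. Both claims follow. ∎

**LEMMA 7.** *Let $\vartheta^n\to\vartheta_0$. Let $\varphi_k^n$ be decreasing $C^1$ diffeomorphisms of $(0,1)$ onto $(0,\infty)$ that converge to $\varphi_k$ in $C^1$ on compact sets. Define $C^n$ by (1) and (2), with these parameters and the true orientations. For $\beta\in\{0,1/5\}$, let $\epsilon_n$ be the $L^2$ norm of $C^n-C_0$ on $[\beta,1-\beta]^2$.*

*Then $\vartheta^n-\vartheta_0=O(\epsilon_n)$. If $\beta=0$, there are also $\lambda_k^n\to1$ such that $\varphi_k^n/\lambda_k^n-\varphi_k=O(\epsilon_n)$ in $L^2$ on compact subsets of $(0,1)\setminus E$.*

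**Proof.** Put $U=(\beta,1-\beta)\setminus E_0$ and $\delta_n=\epsilon_n+\sum_{k>m}|\rho_k^n-\rho_k|^2$. Orders of magnitude of functions refer to local $L^2$ norms. Call $z=(u_0,v_0)\in U^2$ *transversal* if the gradients of $u,v,t_1,\ldots,t_m$ are pairwise independent there. For each $u_0\in U$, this holds for all $v_0\in U$ outside a discrete set.

*Step 1. A local linear estimate.*

At a transversal point, apply Lemma 6 to $u,v,t_1,\ldots,t_m$. It shows that the operator

$$L(f,h,\tilde h,\Gamma)=\sum_{k\le m}\big[f_k(t_k)+w_k\psi_k'(t_k)\{h_k(u)+\tilde h_k(v)\}\big]+\Gamma$$

has closed range in $L^2(\Omega)$. Here $\Gamma$ ranges over the finite-dimensional span of $u+v-1$, the $G_{\rho_k}$ and the $g_{\rho_k}$. Let $I$ and $\tilde I$ be the intervals for $u$ and $v$.

An element of the kernel is smooth by Lemma 6. It is also analytic on a dense open set. To see this, group the terms by $u,v,t_1,\ldots,t_m$, and repeat the elimination of Lemma 2 with meromorphic coefficients in place of $\mathcal F$. The analytic term $\Gamma$ is removed in the same way as the others. Off the zeros of an analytic function, finitely many derivatives of each group solve a closed linear first-order system with analytic coefficients. So each group is analytic there. The individual $h_k$ and $\tilde h_k$ are recovered by inverting a Wronskian matrix.

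Put $H_k=h_k(u)+\tilde h_k(v)$. At a point of this dense set,

$$f_k(t_k)+w_k\psi_k'(t_k)H_k\in\sum_{l\ne k}\mathcal W_l.$$

Applying $X_k$ and using Lemma 5 gives $X_kH_k=0$. By continuity this holds on the interior of $\Omega$, which contains the relative interiors of $I\times\{v_0\}$ and $\{u_0\}\times\tilde I$. Hence $(h_k,\tilde h_k)$ lies in

$$\mathcal A_k=\{(\lambda\alpha_k+\mu,\ \lambda\alpha_k+\tilde\mu):\lambda,\mu,\tilde\mu\in\mathbb R\}\subset L^2(I)\times L^2(\tilde I).$$

Because the range is closed, there is a constant $M_0$ such that

$$\|(h,\tilde h)\|\le M_0\|L(f,h,\tilde h,\Gamma)\|\quad\text{whenever }(h_k,\tilde h_k)\perp\mathcal A_k\text{ for all }k.\tag{A.7}$$

*Step 2. The generators up to local constants.*

By orthogonal projection, write

$$\alpha_k^n=\lambda(\alpha_k+h_k)+\mu\ \text{ on }I,\qquad \alpha_k^n=\lambda(\alpha_k+\tilde h_k)+\tilde\mu\ \text{ on }\tilde I,$$

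with $(h_k,\tilde h_k)\perp\mathcal A_k$. Then $\lambda\to1$, $\mu,\tilde\mu\to0$, and $h_k,\tilde h_k\to0$ uniformly. Take $f_k(t)=w_k^n\psi_k^n(\lambda t+\mu+\tilde\mu)-w_k\psi_k(t)$. For a suitable $\Gamma$, the mean value theorem gives

$$\|L(f,h,\tilde h,\Gamma)\|=O(\delta_n)+o\{\|(h,\tilde h)\|\}.$$

By (A.7), $\|(h,\tilde h)\|=O(\delta_n)$.

So near each point of $U$, $\alpha_k^n$ is an affine function of $\alpha_k$ up to $O(\delta_n)$. The slope and intercept are unique up to $O(\delta_n)$, and the slope is the same at the two coordinates of a transversal point. Any two points of $U$ form transversal points with a common third point. Hence one slope $\lambda_k^n$ serves throughout $U$. Divide $\varphi_k^n$ by it, which leaves $C^n$ unchanged.

For each $x\in\alpha_k(U)$ we now have constants $\mu_k^n(x)\to0$ such that, for $t$ near $x$,

$$\varphi_k^n\{\psi_k(t)\}=t+\mu_k^n(x)+O(\delta_n),\qquad \psi_k^n\{t+\mu_k^n(x)\}=\psi_k(t)+O(\delta_n).\tag{A.8}$$

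The second relation follows by applying $\psi_k^n$ to the first.

*Step 3. The weights.*

Call $(u_0,v_0)\in U^2$ *admissible* if $x_k+y_k\in\alpha_k(U)$ for all $k\le m$, where $x_k=\alpha_k(u_0)$ and $y_k=\alpha_k(v_0)$. Such points exist near $(1/2,1/2)$, since $1/4\le\psi_k(2)<1/2$. They are dense when $\beta=0$.

Near an admissible point, (A.8) gives

$$\psi_k^n\{\alpha_k^n(u)+\alpha_k^n(v)\}=\psi_k(t_k+\nu_k)+O(\delta_n),\qquad \nu_k=\mu_k^n(x_k)+\mu_k^n(y_k)-\mu_k^n(x_k+y_k).$$

Therefore

$$\sum_k(w_k^n-w_k)C_k+\sum_{k\le m}w_k^n\nu_k\psi_k'(t_k)+\sum_{k>m}w_k^n(\rho_k^n-\rho_k)g_{\rho_k}=O(\delta_n+|\nu|^2).$$

The functions (A.6) are linearly independent, so all coefficients on the left are $O(\delta_n+|\nu|^2)$. Absorbing the quadratic terms shows that $\vartheta^n-\vartheta_0$, $\nu$ and $\delta_n$ are all $O(\epsilon_n)$.

*Step 4. The constants.*

Let $\beta=0$ and fix $k$. Let $\mu(x)$ be the class of the sequence $\mu_k^n(x)$ modulo sequences that are $O(\epsilon_n)$. It is locally constant outside a discrete subset of $(0,\infty)$. By Step 3, $\mu(x+y)=\mu(x)+\mu(y)$ for a dense set of pairs $(x,y)$.

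Write an exceptional point as $x+y$ with $x$ and $y$ not exceptional. Varying $x$ and $y$ slightly shows that $\mu$ takes the same value on both sides of that point. Thus $\mu$ is constant, and additivity forces $\mu=0$. The last claim now follows from (A.8). ∎

**LEMMA 8.** *If $C^n\in\mathcal M_{K_0}$ and $\|C^n-C_0\|\to0$, then after reordering the types are eventually correct, $\vartheta^n\to\vartheta_0$, and $\psi_k^n\to\psi_k$ locally uniformly on $\{\operatorname{Re}t>0\}$.*

**Proof.** It suffices to argue along subsequences. We may assume that the types are constant and that the weights, correlations and component copulas converge. We may also assume that the frailty laws converge weakly on $[0,\infty]$. Then each $\psi^n$ converges locally uniformly on the half-plane to some $\psi^*$ with $\psi^*(1)=1/2$.

Call a limit *degenerate* if its correlation is $\pm1$, or $\psi^*(\infty)>0$, or $\psi^*(0+)<1$. In the last two cases let $q\in(0,1)$ be $\psi^*(\infty)$ or $\psi^*(0+)$, respectively. For $u<q<v$ we have $\varphi^n(v)/\varphi^n(u)\to0$. Convexity and the bound $t|(\psi^n)'(t)|\le1$ give

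$$u\ge C_{\psi^n,0}(u,v)\ge u-\varphi^n(v)/\varphi^n(u).$$

So the limit has no mass near the corner $(0,1)$. By exchangeability, neither has its rotation. Gaussian limits with correlation $\pm1$ are singular.

Near that corner, the density of $C_0$ therefore equals the weighted sum of the densities of the nondegenerate limits. By analyticity the equality holds on all of $(0,1)^2$, so these limits carry total weight one. By Theorem 1(ii), they have the true labels. There are only $K_0$ terms, so they match the true components one to one. ∎

**Proof of Theorem 2.** Take a sequence as in Lemma 8, and let $\epsilon_n=\|C^n-C_0\|$. Lemma 7 applies to it.

To obtain a uniform bound, put $h_n=\varphi_k^n/\lambda_k^n-\varphi_k$ and fix $u_0\in(0,1)$. By Lemma 8 and the inverse function theorem, the $h_n$ are holomorphic and uniformly bounded on a disc of some radius $r$ about $u_0$. Take $\delta<r/4$ so small that $[u_0+\delta,u_0+2\delta]$ avoids $E$.

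On the disc $|u-u_0|\le2\delta$, the Taylor polynomial of $h_n$ of degree $N-1$ has error $O\{(2\delta/r)^N\}$. Expanding this polynomial in the Legendre basis of $[u_0+\delta,u_0+2\delta]$ gives

$$\sup_{|u-u_0|\le2\delta}|h_n|=O\big[b^N\{\epsilon_n+(2\delta/r)^N\}\big],$$

where $b$ is an absolute constant. Let $N$ be the least integer with $(2\delta/r)^N\le\epsilon_n$. The right side is then $O(\epsilon_n^{1-\log b/\log(r/(2\delta))})$, and the exponent tends to one as $\delta\to0$.

By Cauchy's estimates and compactness, $h_n=O(\epsilon_n^{2\gamma})$ in $C^1(J)$ for every compact $J\subset(0,1)$ and every $\gamma<1/2$. Evaluating at $1/2$ gives the same bound for $\lambda_k^n-1$, and hence for $\varphi_k^n-\varphi_k$.

These bounds hold along every sequence in $\mathcal M_{K_0}$ that converges to $C_0$. They therefore hold with fixed constants in a neighborhood of $C_0$. By Lemma 8, a small neighborhood contains no mixture with fewer than $K_0$ components.

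By (4), $\|\widehat C_{(K_0)}-\widetilde C_T\|=O_p(T^{-1/2})$. So $\widehat K\le K_0$ with probability tending to one, and $\|\widehat C-C_0\|=o_p(1)$. It follows that $\widehat K=K_0$ with probability tending to one, and then $\|\widehat C-C_0\|=O_p(T^{-1/2})$. This proves all three parts. ∎

### A.4. Proof of Theorem 3

We first show that, for some constant $M_1$,

$$|d|\le M_1\|D(d,h)\|_{L^2(B)}\quad\text{for all }(d,h)\in\mathcal H.\tag{A.9}$$

Otherwise there are $(d_n,h_n)$ with $|d_n|=1$ and $D(d_n,h_n)\to0$. By density we may take $h_n$ smooth, and we extend it with compact support in $(0,1)$. Perturb the true parameters by $s_n(d_n,h_n)$. Let $s_n\downarrow0$ so fast that $s_nh_n\to0$ in $C^1$ and the linearization error on $B$ is $o(s_n)$. Then $\epsilon_n=o(s_n)$ while $|\vartheta^n-\vartheta_0|=s_n$. This contradicts Lemma 7 with $\beta=1/5$.

By (A.9) and the Riesz representation theorem, there is a $\kappa_j$ in the closure of the range of $D$ such that $D^*\kappa_j=e_j$.

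Apply Theorem 2 with $\gamma=3/8$. A Taylor expansion gives, uniformly on $B$,

$$\widehat C-C_0=D(\widehat\vartheta-\vartheta_0,\ \widehat\varphi-\varphi)+O_p(T^{-3/4}).\tag{A.10}$$

The unit ball of $H^1(J_0)$ is uniformly Hölder continuous of order $1/2$. Hence $\|\widehat D-D\|=O_p(T^{-3/16})=o_p(\sqrt\tau)$.

Next we use the usual decomposition for Tikhonov regularization (see Carrasco, Florens, and Renault, 2007):

$$\widehat\kappa_j-\kappa_j=\widehat D(\widehat D^*\widehat D+\tau)^{-1}(D-\widehat D)^*\kappa_j-\tau(\widehat D\widehat D^*+\tau)^{-1}\kappa_j.$$

The first term has norm at most $\|\widehat D-D\|\,\|\kappa_j\|/(2\sqrt\tau)=o_p(1)$. For any $\xi\in\mathcal H$, the second has norm at most

$$\|\kappa_j-D\xi\|+\|\widehat D-D\|\,\|\xi\|+\sqrt\tau\,\|\xi\|/2.$$

Since $\|\kappa_j-D\xi\|$ can be made arbitrarily small, $\widehat\kappa_j\to\kappa_j$ in probability.

Finally, $\|\widetilde C_T-\widehat C\|=O_p(T^{-1/2})$, so

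$$\widetilde\vartheta=\widehat\vartheta+\int_B\kappa(\widetilde C_T-C_0)-\int_B\kappa(\widehat C-C_0)+o_p(T^{-1/2}).$$

By (A.10), the last integral equals $\widehat\vartheta-\vartheta_0+O_p(T^{-3/4})$. This proves the expansion, and Condition C.3 gives the normal limit. ∎

### A.5. Proof of Proposition 1

Let $\psi$ be a Gumbel generator. Let $b_1,\ldots,b_4$ be nonzero smooth functions supported in disjoint compact intervals $I_1,\ldots,I_4\subset(0,\infty)$. Take them so small that $\psi_S=\psi+\sum_{i\in S}b_i$ is strictly decreasing and convex for every $S\subset\{1,2,3,4\}$. Formula (1) then defines sixteen upright Archimedean copulas $C_S$. They are distinct, since the $\psi_S$ are distinct and agree near zero.

Fix $(u,v)\in(0,1)^2$. Every $\psi_S$ maps $I_i$ onto $\psi(I_i)$. So each of $\psi_S^{-1}(u)$ and $\psi_S^{-1}(v)$ depends on whether at most one index belongs to $S$. Given these two values, evaluating $\psi_S$ at their sum involves at most one more index.

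The cube of subsets is thus partitioned into subcubes of positive dimension, on each of which $C_S(u,v)$ is constant. Each such subcube contains as many even sets as odd sets. Hence $\sum_S(-1)^{|S|}C_S(u,v)=0$. ∎
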